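# Convexity of generalized integrated chance constraints with nonconvex penalty functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized integrated chance constraint bounds the expected penalty for violating a random inequality. We ask which nonconvex penalties still give a convex feasible set. We consider linear inequalities with log-concave coefficients and measure the violation in units of the expected slack, which is assumed positive. For one inequality with symmetric data, every S-shaped (first convex, then concave) penalty gives a convex set at every level. The underlying theorem contains the convexity theorems of Busemann, Meyer–Reisner and Berck, and it fails for a penalty with two steps. Without symmetry, convexity holds below a level depending only on the penalty, provided that the logarithmic derivative of the penalty stays above some constant greater than 5 near zero. This covers all S-shaped penalties, also when they are summed over inequalities with a common slack. For such sums, 5 cannot be replaced by a number below 3. For the power penalty of order $\alpha<1$, the expected penalty is convex in the normalized decision where the violation probability is below $\alpha/(e(2+8\alpha))$, or below $\alpha/(4+16\alpha)$ for symmetric data. The last bound is asymptotically exact as $\alpha\to0$.

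**Keywords:** integrated chance constraints; penalty functions; log-concave distributions; eventual convexity; floating bodies

**AMS Subject Classification:** 90C15; 52A20

## 1. Introduction

A chance constraint limits how often a random inequality is violated. An integrated chance constraint limits the mean size of the violation [12]. Branda [4] generalized the latter by admitting any continuous nondecreasing penalty function that vanishes exactly on the nonpositive orthant. His class includes the powers $\sum_i([u_i]^+)^\alpha$ for all $\alpha>0$. These preserve convexity in each scenario only if $\alpha\ge1$. Yet it is the nonconvex penalties, such as small powers, capped ramps and sigmoids, that come close to the violation probability. The small powers also give the lower partial moments of order less than one [7]. We ask whether taking the expectation restores the convexity that such penalties destroy.

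For symmetric log-concave coefficients, several cases are known from convex geometry. A step function gives a convex set by the floating body theorem of Meyer and Reisner [17], see also [3,13]. Powers with threshold zero are covered by Berck's theorem [2]. Busemann's theorem [5], in its form for measures [6], covers bounded penalties whose distance from their supremum is log-concave.

Without symmetry, a chance constraint can be nonconvex at every small level, even for the uniform distribution on a triangle. Results on convexity at small levels, called eventual convexity, concern probability functions with additional structure, see [1,10,14,19]. We are not aware of such results for expected nonconvex penalties.

We give two answers, both for violations measured relative to the expected slack. For one inequality with symmetric log-concave data, all S-shaped penalties give convex sets at all levels. As a consequence, linear chance constraints remain convex when a symmetric log-concave perturbation is divided by an independent positive unimodal variable. For arbitrary log-concave data, eventual convexity follows from a growth condition on the penalty at zero. The threshold depends neither on the distribution nor on the dimension. Every S-shaped penalty function satisfies the condition, although the step function, which is a limit of such penalties, does not.

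Section 2 formulates the constraints and lists the tools. Section 3 contains the theorems and their proofs. Section 4 gives examples that delimit them, and Section 5 states what remains open.

## 2. Constraints with relative violations

Let $\xi$ be a log-concave random vector in $\mathbb R^d$ with $\mathbb E\xi=0$. We call it symmetric if $-\xi$ has the same distribution. Let $y_1,\dots,y_k:\mathbb R^n\to\mathbb R^d$ and $s:\mathbb R^n\to\mathbb R$ be affine, and put
$$g_i(x,\xi)=\xi^\top y_i(x)-s(x),\qquad i=1,\dots,k.$$
For $k=1$, every inequality $a^\top x\le b$ with jointly log-concave $(a,b)$ has this form, and $s(x)=\mathbb E[b-a^\top x]$ is its expected slack. For $k>1$, the rows are assumed to have a common slack. Positive constant slacks can always be scaled to be equal. Throughout, $X$ is a convex set on which $s>0$.

A *penalty function* $\vartheta:\mathbb R\to\mathbb R_+$ is continuous, nondecreasing, zero on $\mathbb R_-$ and positive elsewhere. We study the sets
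$$X_L=\Big\{x\in X:\ \sum_{i=1}^k\mathbb E\,\vartheta\big(g_i(x,\xi)/s(x)\big)\le L\Big\}.\tag{1}$$
Division by $s$ leaves the violation events unchanged, and it is only a change of units if $s$ is constant. For $k=1$ and $\vartheta(u)=[u]^+$, it gives the constraint of [12] that bounds $\mathbb E[g_1]^+$ by a fraction of $\mathbb E|g_1|$.

Define
$$F(y)=\mathbb E\,\vartheta(\xi^\top y-1),\qquad V(y)=P(\xi^\top y>1).$$
The map $x\mapsto(y_i(x)/s(x))_i$ sends segments onto segments. Hence $X_L$ is convex whenever $\{(y_i):\sum_iF(y_i)\le L\}$ is.

A nondecreasing function $\psi:\mathbb R_+\to\mathbb R_+$ is *S-shaped* if, for some $r\in[0,\infty]$, it is convex on $[0,r)$ and concave on $(r,\infty)$. A jump at $r$ is allowed. A penalty function is S-shaped if its restriction to $\mathbb R_+$ is.

We use the standard closure properties of log-concavity and the Prékopa–Leindler inequality [18], together with three further facts.

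- **(F1)** A centred log-concave variable $T$ is either zero or has a density. In the second case, $1/e\le P(T>0)\le1-1/e$ (Grünbaum's inequality, see [16]).
- **(F2)** A centred log-concave density on $\mathbb R^d$ satisfies $\sup\rho\le e^d\rho(0)$ [8].
- **(F3)** Let $\mu$ be a log-concave probability on a compact convex set $K$. Let $f_1,f_2$ be bounded and upper semicontinuous, with $\int f_1\,d\mu\ge0$ and $\int f_2\,d\mu>0$. Then the same inequalities hold for a *needle* in $K$, that is, a point mass or a probability with log-affine density on a segment. This is the localization theorem of [15] in the form given in [9].

## 3. Convexity of the sets of feasible solutions

### 3.1. Symmetric distributions

**Theorem 3.1** *Let*

(i) *$\xi$ be symmetric and log-concave,*

(ii) *$\psi$ be S-shaped.*

*Then*

(a) *the function $y\mapsto\mathbb E\,\psi(|\xi^\top y|)$ is quasi-convex on $\mathbb R^d$;*

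(b) *for $k=1$ and every S-shaped penalty function, $X_L$ is convex for every $L\ge0$.*

*Proof* Part (b) follows from (a), because $\psi(t)=\vartheta(t-1)$ is S-shaped and $2F(y)=\mathbb E\,\psi(|\xi^\top y|)$.

*Regularization.* Pointwise limits preserve quasi-convexity, and $\min(\psi,M)$ is S-shaped. We may therefore assume that $\psi(0)=0$ and that, away from its possible jump, $\psi$ is the distribution function of a unimodal law on $\mathbb R_+$.

Convolve this law with a gamma density of shape 2 and small scale, which preserves unimodality [11]. Then mix in a small multiple of a gamma density of shape 2 with the same mode. By (F1), the expectations converge as these perturbations vanish. So we may assume that $w=\psi'$ is continuous, bounded and unimodal on $\mathbb R_+$, with $w(0)=0$ and $w>0$ on $(0,\infty)$. Extend $\psi$ to an even function and $w$ to an odd one.

*Reduction to needles.* Fix $y,v$ such that $Z=\xi^\top v$ is not zero, and put $T=\xi^\top y$. As in Busemann's argument, symmetry allows us to work in a half-plane:
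$$\mathbb E\,\psi(T+\tau Z)=\mathbb E[\psi(T+\tau Z)\mid Z>0].$$
If this function of $\tau$ is not quasi-convex, its value at some point strictly exceeds its values at two points on opposite sides. Both inequalities survive conditioning on a large square. Apply (F3) to the two differences, after subtracting a small constant from the first. We obtain a needle $\nu$ in $\{(t,z):z\ge0\}$ for which
$$A(\tau)=\int\psi(t+\tau z)\,d\nu$$
is not quasi-convex. We show that no such needle exists. Point masses and needles in $\{z=0\}$ are immediate, and we omit normalizing constants below.

Suppose first that $z>0$ is constant on the needle, and that $t\in[a,b]$ has weight $e^{\gamma t}$. Then $A'(\tau)$ has the sign of
$$\int_{a+\tau z}^{b+\tau z}w(u)e^{\gamma u}\,du.$$
At a zero of this integral, the lower limit is negative and the upper limit is positive, so its derivative in $\tau$ is positive. Hence $A'$ can change sign only from negative to positive, and $A$ is quasi-convex.

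Otherwise, parametrize the needle by $z\in[a,b]$, where $0\le a<b$. After translating and possibly reflecting $\tau$, we have
$$A(\tau)=\int_a^b\psi(\tau z-c)e^{\gamma z}\,dz,\qquad c\ge0.$$
This function is nonincreasing for $\tau\le0$. For $\tau>0$, we have $A'(\tau)=\tau^{-2}B(\tau)$ with
$$B(\tau)=\int_{\tau a-c}^{\tau b-c}w(t)(c+t)e^{\gamma(c+t)/\tau}\,dt.$$
It suffices to prove that $B'>0$ at every zero of $B$.

*The derivative at a zero.* Let $B(\tau)=0$, and put
$$p=c-\tau a,\qquad q=\tau b-c,\qquad\kappa=\gamma/\tau,\qquad h(t)=(c+t)e^{\kappa t}.$$
Then $0<p\le c$, $q>0$ and
$$\int_{-p}^qw(t)h(t)\,dt=0.\tag{2}$$
Differentiation gives
$$\tau e^{-\kappa c}B'(\tau)=w(q)(c+q)^2e^{\kappa q}+w(p)(c-p)^2e^{-\kappa p}-\kappa I,$$
where, by (2),
$$I=\int_{-p}^qw(t)(c+t)h(t)\,dt=\int_{-p}^qt\,w(t)h(t)\,dt\ge0.\tag{3}$$
This settles the case $\kappa\le0$. For $\kappa>0$, we show that
$$\kappa I<w(q)(c+q)^2e^{\kappa q}.\tag{4}$$
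By unimodality, $w\le w(q)$ on $[0,q]$ or on $[q,\infty)$.

In the first case, discard the negative half-line in the first integral of (3). This gives
$$\kappa I\le w(q)(c+q)^2(e^{\kappa q}-1),$$
which implies (4).

In the second case, note that $h(t)\ge(1+2\kappa t)h(-t)$ and $h(t)>h(-t)$ for $0<t\le p$. Therefore (2) forces $p>q$, and it can be written as
$$\int_0^qw(t)[h(t)-h(-t)]\,dt=\int_q^pw(t)h(-t)\,dt.$$
For $0\le t\le q$,
$$\kappa t[h(t)+h(-t)]=\kappa t[h(t)-h(-t)]+2\kappa t\,h(-t)\le(1+\kappa q)[h(t)-h(-t)].$$
Inserting these two relations into the second integral of (3), we obtain
$$\kappa I\le\int_q^pw(t)(1+\kappa q+\kappa t)(c-t)e^{-\kappa t}\,dt\le w(q)e^{\kappa q}\int_q^p(c-t)\,dt\le\tfrac12w(q)c^2e^{\kappa q}.$$
So (4) holds in this case as well. ■

**Corollary 3.2** *Let $\xi$ be symmetric and log-concave, and let $R>0$ be independent of $\xi$ with a unimodal distribution. Then, for every $\varepsilon\in(0,1)$, the set*
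$$\big\{x\in X:\ P\big(\xi^\top y_1(x)/R\le s(x)\big)\ge1-\varepsilon\big\}$$
*is convex.*

*Proof* The violation probability is $\frac12\mathbb E\,\psi(|\xi^\top y_1(x)/s(x)|)$, where $\psi(t)=P(R<t)$ is S-shaped. ■

*Remark 1* The coefficients $\xi/R$ may have arbitrarily heavy tails. A constant $R$ gives the theorem of [13,17]. Letting this constant tend to zero shows that the reciprocal of the density of $\xi^\top y$ at zero is convex in $y$, which is Busemann's theorem. Berck's theorem follows from (a) and homogeneity, with $\psi(t)=t^\alpha$ for $\alpha>0$, and with $\psi(t)=[M-t^\alpha]^+$, $M\to\infty$, for $-1<\alpha<0$.

### 3.2. General log-concave distributions

We now drop symmetry and prove convexity of $F$ itself, so that the results extend to sums. The first lemma converts a bound on the violation probability into a bound on the level.

**Lemma 3.3** *Suppose that $F$ is convex on every segment on which $V<\varepsilon$. Then $X_L$ is convex for every $k$ and every $L<\frac\varepsilon2\vartheta(\frac\varepsilon2)$.*

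*Proof* Let $f$ be a centred log-concave density on $\mathbb R$, and let $t>0$. By (F2) and log-concavity, $f(\lambda t)\ge e^{\lambda-1}f(t)$ for $\lambda\in[0,1]$. Integrating over $\lambda$ and using (F1) gives $tf(t)\le1$. Consequently,
$$V(y)\le\frac\varepsilon2+\frac{F(y)}{\vartheta(\varepsilon/2)},$$
so $F(y)\le L$ implies $V(y)<\varepsilon$.

Let $J$ be a segment with $F\le L$ at both endpoints. For $\lambda\in[0,1]$ we have $F(\lambda y)\le F(y)$, so the same holds for $\lambda J$. Therefore
$$\{\lambda\in[0,1]:V<\varepsilon\text{ on }\lambda J\}=\{\lambda\in[0,1]:F\le L\text{ on }\lambda J\}.$$
The left side is relatively open because $V$ is continuous. The right side is closed by Fatou's lemma. Both contain $0$, so they equal $[0,1]$.

Thus $\{F\le L\}$ is convex and $F$ is convex on it. Since $F\ge0$, the set $\{\sum_iF(y_i)\le L\}$ is convex too. ■

In the next two proofs, $\vartheta$ is replaced by its convolution with a smooth probability density supported in $[0,\delta]$, and $\delta\to0$ at the end. The smoothed function vanishes on $\mathbb R_-$. With $w=\vartheta'$, $T=\xi^\top y$ and $Z=\xi^\top v$, the second derivative of $F$ at $y$ in direction $v$ is $\mathbb E[w'(T-1)Z^2]$. Since $v$ may be replaced by $-v$, it is enough to prove that
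$$\mathbb E\big[w'(T-1)Z^2\,\mathbf 1_{\{Z>0\}}\big]\ge0.\tag{5}$$
Second moments of sections enter in a similar way in [2,17].

#### 3.2.1. General penalty functions

**Theorem 3.4** *Let*

(i) *$\xi$ be centred and log-concave,*

(ii) *$e^{-Au}\vartheta(u)$ be nondecreasing on $[0,u_0]$, where $A>5$ and $0<u_0\le1/A$.*

*Put $\varepsilon_0=(1-5/A)^2u_0/400$. Then*

(a) *$F$ is convex on every segment on which $V<\varepsilon_0$;*

(b) *$X_L$ is convex for every $k$ and every $L<\frac{\varepsilon_0}2\vartheta(\frac{\varepsilon_0}2)$.*

*Conversely, let $\xi=1-E$ with $E$ standard exponential, $X=\mathbb R^2$ and $g_i=\xi x_i-1$ for $i=1,2$. If a penalty function makes $X_L$ convex for all small $L$, then for every $A<3$ the function $e^{-Au}\vartheta(u)$ is nondecreasing near zero.*

*Proof* Part (b) follows from (a) and Lemma 3.3. For (a), truncate $\vartheta$ at a height above $\vartheta(u_0)$ and smooth it. Both operations preserve (ii), so $w\ge A\vartheta$ on $[0,u_0]$. The truncation is removed by monotone convergence.

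Let $P(T>1)<\varepsilon_0$. By adding a small independent Gaussian vector, we may assume in proving (5) that $(T,Z)$ has a smooth positive centred log-concave density $\rho$. Put
$$G_j(t)=\int_0^\infty z^j\rho(t,z)\,dz,\qquad G=G_2,\qquad\Gamma=\max G.$$
The function $G$ is log-concave, and the left side of (5) equals
$$-\int_0^\infty w(u)G'(1+u)\,du.\tag{6}$$

*Growth of $G$.* Concavity of $\log\rho$ and (F2) give, for every $\zeta\in\mathbb R^2$,
$$\zeta^\top\nabla\log\rho(\zeta)\le\log\rho(\zeta)-\log\rho(0)\le2.$$
Thus $\lambda^{-2}\rho(\lambda\zeta)$ is nonincreasing in $\lambda>0$. For $t>0$ we have $G(t)=t^3\int_0^\infty z^2\rho(t,tz)\,dz$, so $t^{-5}G(t)$ is nonincreasing. Hence
$$G'\le5G\quad\text{on }[1,\infty).\tag{7}$$

*Comparison with the density of $T$.* We have $P(T>1)<10^{-3}$. Log-concavity of the tail and (F1) give $P(T>t)\le10^{-3}e^{1-t}$ for $t\ge1$. Therefore
$$\mathbb E[-T]^+=\mathbb E[T]^+\le1-1/e+10^{-3},$$
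and $P(T<-4)<0.16$. By (F1) applied to $Z$, it follows that $P(Z>0,\,-4\le T\le1)>1/5$. So $\sup G_0\ge1/25$.

For $z_0,z_1>0$ we have $((z_0+z_1)/2)^2\ge z_1^2/4$. The Prékopa–Leindler inequality then gives
$$G\Big(\frac{t_0+t}2\Big)\ge\frac14\sqrt{G_0(t_0)G_4(t)}$$
for all $t_0,t$. Hence $G_4\le400\,\Gamma^2$. By the Cauchy–Schwarz inequality, the density $f_T$ of $T$ satisfies
$$f_T\ge G_0\ge\frac{G^2}{G_4}\ge\frac1{400}\Big(\frac G\Gamma\Big)^2.\tag{8}$$

*The sign of* (6). Let $G(1+u^*)=\Gamma$. If $u^*\le0$, then $G'\le0$ on $[1,\infty)$ and (6) is nonnegative. So let $u^*>0$, and put $\theta=1-5/A$. Note that $\theta\le e^{-5u_0}$.

Suppose that $u^*\ge u_0$ or $G(1+u_0)\ge\theta\Gamma$. By (7) and unimodality, $G\ge\theta\Gamma$ on a subinterval of $[1,\infty)$ of length $u_0$. Then (8) gives $P(T>1)\ge\varepsilon_0$, a contradiction.

Thus $u^*<u_0$ and $\Gamma-G(1+u_0)>5\Gamma/A$. On $[0,u^*]$ use (7), on $[u^*,u_0]$ use $w\ge A\vartheta(u^*)$, and discard the remaining nonnegative part of (6). We find that (6) is at least
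$$-5\Gamma\vartheta(u^*)+A\vartheta(u^*)\big(\Gamma-G(1+u_0)\big)\ge0.$$

*The converse.* Here $F$ is continuous on $[1,\infty)$ and $F(1)=0$. For $a,b\ge1$ close to $1$, the points $(a,b)$ and $(b,a)$ belong to $X_L$ with $L=F(a)+F(b)$. So does their midpoint. Hence $F$ is convex on an interval to the right of $1$.

For $y\ge1$, we have $F(y)=\int_0^{y-1}(1-e^{(1+u)/y-1})\,d\vartheta(u)$, and so
$$F'(y)=\int_0^{y-1}K(u,y)\,d\vartheta(u),\qquad K(u,y)=\frac{1+u}{y^2}\,e^{(1+u)/y-1}.$$
As $(u,y)\to(0,1)$, we have $K\to1$ and $\partial_yK\to-3$. Given $\delta>0$, all sufficiently small $0\le u<u'$ therefore satisfy
$$0\le F'(1+u')-F'(1+u)\le(1+\delta)\big(\vartheta(u')-\vartheta(u)\big)-(3-\delta)(u'-u)\vartheta(u).$$
Applying this on ever finer subdivisions of $[u,u']$ gives $\vartheta(u')\ge e^{A(u'-u)}\vartheta(u)$ with $A=(3-\delta)/(1+\delta)$. ■

*Remark 2* Every S-shaped penalty function satisfies (ii) for some $u_0$. If it is convex near zero, then $\vartheta(u)/u$ is nondecreasing there. If it is concave near zero, then $\log\vartheta$ is concave and tends to $-\infty$, so its slope tends to $+\infty$.

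On the other hand, fix $0\le A<3$ and multiply $e^{Au}$ by a penalty function that is constant on intervals accumulating at zero. The product has growth rate at least $A$, but it violates the necessary condition. The critical growth rate thus lies between 3 and 5.

#### 3.2.2. Power penalty functions

For powers, a different argument gives much better constants.

**Theorem 3.5** *Let*

(i) *$\xi$ be centred and log-concave,*

(ii) *$\vartheta(u)=([u]^+)^\alpha$ with $0<\alpha<1$.*

*Put $\varepsilon_\alpha=m\alpha/(2+8\alpha)$, where $m=1/2$ if $\xi$ is symmetric and $m=1/e$ otherwise. Then*

(a) *$F$ is convex on every segment on which $V<\varepsilon_\alpha$;*

(b) *$X_L$ is convex for every $k$ and every $L<(\varepsilon_\alpha/2)^{1+\alpha}$;*

(c) *the unnormalized function $x\mapsto\big(\mathbb E([g_1(x,\xi)]^+)^\alpha\big)^{1/\alpha}$ is convex on every convex subset of $X$ on which $P(g_1(x,\xi)>0)<\varepsilon_\alpha$.*

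*Proof* Part (b) follows from (a) and Lemma 3.3. The function in (c) equals $s(x)F(y_1(x)/s(x))^{1/\alpha}$. It is a perspective of $F^{1/\alpha}$, so (c) also follows from (a).

For (a), note that the smoothed power has bounded first and second derivatives, and that it satisfies $u\,w(u)\ge\alpha\vartheta(u)$ for $u>0$. Suppose that $P(T>1)<\varepsilon_\alpha$ and that (5) fails. By (F1) or symmetry,
$$P(T>1\mid Z>0)<\frac\alpha{2+8\alpha}.$$
Condition on a large square and apply (F3). We obtain a needle $\nu$ in $\{z\ge0\}$ with
$$\nu(t>1)\le\frac\alpha{2+8\alpha},\qquad\int w'(t-1)z^2\,d\nu<0.\tag{9}$$
In particular, $0<\nu(t>1)<1$. So the needle can be parametrized by $u=t-1\in[-\beta,h]$, where $\beta,h>0$. Its weight is $e^{\gamma u}$, and $z(u)$ is nonnegative and affine.

The function $G(u)=z(u)^2e^{\gamma u}$ is log-concave. Since $z(-\beta)\ge0$, it satisfies $G'\le aG$ on $[0,h]$, where $a=\gamma+2/\beta$. The integral in (9) is a positive multiple of
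$$Q=w(h)G(h)-\int_0^hw(u)G'(u)\,du.$$
If $a\le0$, then $Q\ge0$. Otherwise, let $u^*$ maximize $G$ on $[0,h]$. Splitting the integral at $u^*$ gives
$$Q\ge G(u^*)\Big(\min_{[u^*,h]}w-a\vartheta(u^*)\Big)\ge G(u^*)\vartheta(u^*)\Big(\frac\alpha h-a\Big).$$
To contradict (9), it remains to show that $ah\le\alpha$.

Let $\omega=\nu(t>1)/\nu(t\le1)$, so that $\omega\le\alpha/(2+7\alpha)$. We have
$$\Big(\int_{-\beta}^0e^{\gamma u}\,du\Big)^{-1}=\frac\gamma2+\frac\gamma2\coth\frac{\gamma\beta}2\ge\frac a2,$$
with the limiting value at $\gamma=0$. Hence $\omega\ge\frac a2\int_0^he^{\gamma u}\,du$.

If $\gamma<0$, then $a>0$ implies $-\gamma\beta<2$, and so
$$1-e^{\gamma h}=\omega(e^{-\gamma\beta}-1)\le7\omega.$$
For either sign of $\gamma$, therefore, $e^{\gamma u}\ge1-7\omega>0$ on $[0,h]$. We conclude that
$$ah\le\frac{2\omega}{1-7\omega}\le\alpha.\qquad■$$

## 4. Examples

The first two examples use a pair $(T,Z)$ with a piecewise smooth density $\rho$ on a polygon. Put
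$$M_j(r)=\int z^j\rho(r,z)\,dz,\qquad\phi_r(\tau)=P(T+\tau Z>r).$$
The lines $t=r$ used below avoid the vertices and cross the edges of the smooth pieces transversally. Direct differentiation then gives
$$\phi_r'(0)=M_1(r),\qquad\phi_r''(0)=-M_2'(r).$$

**Example 1 (two steps).** Let $\xi=(T,Z)$ have density proportional to $e^{-N|t+z|}$ on the parallelogram
$$|z+t/2|\le2+\delta,\qquad|z-t|\le4,$$
where $0<\delta\le1/4$. This distribution is symmetric and log-concave. Up to a common constant,
$$M_j(t)=\int_{t/2-2-\delta}^{t/2+2+\delta}(u-t)^je^{-N|u|}\,du\quad\text{near }t=1,$$
$$M_j(t)=\int_{t-4}^{2+\delta-t/2}z^je^{-N(t+z)}\,dz\quad\text{near }t=4.$$
As $N\to\infty$, uniformly in $\delta$, we have $M_1(1)<0$ and $M_2'(1)/M_1(1)\to-2$. For fixed $N$, we have $M_1(4)>0$, and $M_2'(4)/M_1(4)\to-1$ as $\delta\to0$.

Take $N$ large and then $\delta$ small. The function $\phi=\phi_1/|M_1(1)|+\phi_4/M_1(4)$ satisfies
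$$\phi'(0)=0,\qquad\phi''(0)=\frac{M_2'(1)}{M_1(1)}-\frac{M_2'(4)}{M_1(4)}<0.$$
It has a strict local maximum at zero, so it is not quasi-convex.

Now $\phi(\tau)=F(1,\tau)$ for a penalty with steps at $0$ and $3$. The failure persists when the steps are replaced by steep ramps. So Theorem 3.1 does not extend to all penalty functions, and Corollary 3.2 fails for an $R$ with two values.

**Example 2 (no symmetry).** Let $\xi$ be uniform on the centred triangle with vertices $(-2,0)$ and $(1,\pm3)$. For $\lambda>1$, put $T=\lambda\xi_1$ and $Z=\xi_2$. Each $\phi_r$ is even, and $M_2(r)$ is proportional to $(r+2\lambda)^3$ for $1\le r<\lambda$.

It follows that $\tau\mapsto V(\lambda,\tau)$ has a strict local maximum at zero. Letting $\lambda\downarrow1$ recovers the known nonconvexity of the chance constraint at arbitrarily small levels.

For the ramp $\vartheta(u)=\min([u]^+,1)$, the even function $\tau\mapsto F(3,\tau)$ has second derivative $M_2(1)-M_2(2)<0$ at zero, where $\lambda=3$. So symmetry is needed in Theorem 3.1, and a restriction on the level is needed in Theorem 3.4.

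**Example 3 (the power threshold).** Let $\xi$ be uniform on $[-1,1]$, and let $\vartheta(u)=([u]^+)^\alpha$ with $0<\alpha<1$. For $y>1$,
$$V(y)=\frac{y-1}{2y},\qquad F(y)=\frac{(y-1)^{1+\alpha}}{2(1+\alpha)y}.$$
The sign of $F''$ is that of $\alpha(1+\alpha)-4(1+\alpha)V+8V^2$. It becomes negative as soon as $V$ exceeds
$$\frac{1+\alpha-\sqrt{1-\alpha^2}}4=\frac\alpha4+O(\alpha^2).$$
As $\alpha\to0$, the threshold in Theorem 3.5(a) is thus asymptotically exact for symmetric data. For general data it is asymptotically within a factor $e/2$ of the best one.

## 5. Conclusion

For linear inequalities with log-concave data and violations measured relative to the expected slack, convexity of the penalty is far from necessary for convexity of the feasible set. An S-shaped penalty suffices at all levels for one inequality with symmetric data. At small levels it suffices without symmetry, also for sums over inequalities with a common slack.

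These statements concern the true distribution. A sample approximation with a nonconvex penalty need not be convex.

Two questions remain open. We do not know the exact critical growth rate in Theorem 3.4, which lies between 3 and 5. We also do not know whether, for symmetric data, the unnormalized function in Theorem 3.5(c) is convex on all of $X$.
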